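# No Cascade: Sharp Error Dynamics in Sequential Rank-1 Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low-rank linear model can be learned by repeatedly fitting a rank-1 term to the current residual. The existing guarantee for this procedure amplifies the error of each fit by a factor exponential in the rank, and it requires separated singular values. We prove that this amplification does not occur. If the fits have errors $\epsilon_1,\dots,\epsilon_r$ and $\mathcal E^2=\sum_k\epsilon_k^2$, the squared training error exceeds the rank-$r$ optimum by at most $2\mathcal E^2$. This holds for all data and errors of any size, and the constant 2 is optimal. The fitted predictions lie within $\mathcal E+9\mathcal E^2/g$ of the exact ones, where $g$ is the singular value gap at rank $r$. The gap therefore matters only at second order, and we give matching lower bounds. A related argument proves the conjecture of Jambulapati et al. (COLT 2024) that black-box PCA deflation loses only a polynomial factor in the number of components.

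> **Paper Meta-Analysis Card**
>
> **Research genesis:** Is the exponential cascade of [1] a feature of the algorithm or of its analysis?
>
> **Methodology:** We track the output that would be obtained if all remaining steps were exact. Each step perturbs this output once, and the perturbations are nearly orthogonal.
>
> **Theoretical implications:** Errors add in quadrature, and early errors are not amplified by the number of later steps.
>
> **What remains open:** Non-linear models, and one factor of $\sqrt k$ in the PCA reduction.

## 1 Introduction

Learning a model in stages lets the learner decide along the way how large the model should be. The price is that each stage inherits the mistakes of its predecessors. We determine this price for low-rank linear regression.

**Our setting.** We use the model of Vandchali, Liao and Kyrillidis [1]. Given inputs $X\in\mathbb R^{d\times n}$ and labels $Y\in\mathbb R^{m\times n}$, the learner runs

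$$Y_1=Y,\qquad (a_k,b_k)=\texttt{rank-1}(Y_k,X),\qquad Y_{k+1}=Y_k-b_ka_k^\top X\qquad(k=1,\dots,r).\tag{1}$$

The subroutine minimizes $\|Y_k-ba^\top X\|_F$ approximately, so that $b_ka_k^\top$ misses an exact minimizer by a matrix $\delta_k$.

**Motivation.** Suppose $Y=W^\star X$ has singular values $\sigma_k$ and gaps $g_k=\sigma_k-\sigma_{k+1}$. The main theorem of [1] assumes that the propagated errors stay below half the gaps, and concludes that

$$\Big\|Y-\sum_{k\le r}b_ka_k^\top X\Big\|_F\le\sum_{k>r}\sigma_k+\sigma_{\max}(X)\sum_{k\le r}\sum_{k'\le k}\|\delta_{k'}\|_F\prod_{j=k'+1}^{k}\Big(2+\frac{6\sigma_j}{g_k}\Big).\tag{2}$$

Every factor in the product is at least 8. The first error is thus multiplied by at least $8^{r-1}$, and the theorem does not apply when leading singular values repeat. This compounding has since been used to motivate parallel alternatives to (1) [3].

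**Contributions.**

- *Training error.* We replace (2) by an unconditional bound that is quadratic in the errors and has no dependence on gaps or rank (Theorem 1).
- *Component recovery.* We show that the components are recovered with first-order amplification one, and that gaps enter only at second order (Theorem 2). This is our main technical result.
- *Noisy labels.* The procedure attains the statistical rate of exact reduced-rank regression at every noise level, up to an additive numerical term (Theorem 3).
- *Recovery without gaps.* For deflation by projection, we reduce the $k^{\Theta(\log k)}$ accuracy overhead of [5] to the optimal $O(k)$, which proves a conjecture made there (Theorem 4).
- *Sharpness.* Explicit runs match Theorems 1 and 2 (Theorem 5).

## 2 Background

We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, $\|\cdot\|$ for the Euclidean norm, and $A^+$ for the pseudoinverse. Singular values $\sigma_i(A)$ are nonincreasing and padded with zeros. The matrix $[A]_q$ is an SVD of $A$ truncated to $q$ terms. We write $A\perp B$ when $A^\top B=0$ and $AB^\top=0$. In that case the nonzero singular values of $A+B$ are those of $A$ together with those of $B$.

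**Problem setup.** The matrices $X$ and $Y$ are arbitrary. Let $P_X$ project onto the row space of $X$, and put

$$M=YP_X,\qquad M_k=Y_kP_X,\qquad \sigma_k=\sigma_k(M),\qquad g_k=\sigma_k-\sigma_{k+1}.$$

For noiseless labels, $M=Y$. In general, for every $W$,

$$\|Y_k-WX\|_F^2=\|M_k-WX\|_F^2+\|Y-M\|_F^2.$$

An exact step therefore removes $[M_k]_1$, and

$$\mathrm{OPT}_r:=\min_{\operatorname{rank}W\le r}\|Y-WX\|_F^2=\|Y-M\|_F^2+\sum_{i>r}\sigma_i^2 .$$

**Learning rank-1 subspaces sequentially.** Write $Z_k=b_ka_k^\top X$ and $S_k=Z_1+\dots+Z_k$. The exact procedure returns the terms $Z_k^\star=\sigma_ku_k^\star v_k^{\star\top}$ of an SVD of $M$, with partial sums $S_k^\star=[M]_k$. A *run* is any sequence of outputs in (1). We assume nothing about how the subroutine produces them.

**Definition 1 (Numerical error).** Let $(\bar a_k,\bar b_k)$ be any minimizer of $\|Y_k-ba^\top X\|_F$. Put $\bar Z_k=\bar b_k\bar a_k^\top X$ and, as in [1], $\delta_k=b_ka_k^\top-\bar b_k\bar a_k^\top$. Define

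$$\epsilon_k=\|Z_k-\bar Z_k\|_F,\qquad \mathcal E_k=\Big(\sum_{j\le k}\epsilon_j^2\Big)^{1/2},\qquad \eta_k=\|Y_k-Z_k\|_F^2-\|Y_k-\bar Z_k\|_F^2 .$$

Note that $\epsilon_k=\|\delta_kX\|_F\le\sigma_{\max}(X)\|\delta_k\|_F$.

**Related works.**

*Deflation by subtraction.* The closest work is [1], which builds on a product bound for Hotelling's deflation in PCA [2]. Su, Liao and Kyrillidis [3] change the algorithm so that earlier components keep being refined, and their analysis also assumes distinct singular values. Lin, Lu and Bai [6] prove backward stability of Hotelling's deflation for symmetric matrices under suitable shifts. We bound forward errors for the unmodified procedure (1).

*Deflation by projection.* Gap-free guarantees are known when each computed direction is projected out. Allen-Zhu and Li [4] gave such an analysis, with polynomial losses in the rank, the condition number and the accuracy parameters. Jambulapati et al. [5] used interlacing to show that captured variance suffers no loss. For subspace recovery they obtained a quasi-polynomial loss in the rank. Our bound in terms of $\eta_k$ adapts their interlacing idea to arbitrary rank-1 updates. Passing from a loss bound to a recovery bound costs a factor $\sqrt{\sigma_k/g_k}$ at first order, and Theorem 2 removes that factor.

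*Tools.* Lemma 1 is an elementary quantitative form of the prox-regularity of rank constraints [7], and we do not claim it as new. The treatment of noise follows Bunea, She and Wegkamp [8]. Appendix C uses divided differences in the manner of the classical Daleckii–Krein formula.

## 3 Error propagation during training

The following theorem is proved in Appendix A.

**Theorem 1.** *Let $\rho_k=\min\{1,(\sigma_{r+1}^2+2\mathcal E_{k-1}^2)^{1/2}/\sigma_k\}$, with $\rho_k=1$ if $\sigma_k=0$. Every run of (1) satisfies*

$$\Big\|Y-\sum_{k=1}^rb_ka_k^\top X\Big\|_F^2-\mathrm{OPT}_r\;\le\;\sum_{k=1}^r\min\{\eta_k,\,(1+\rho_k)\epsilon_k^2\}\;\le\;2\,\sigma_{\max}(X)^2\sum_{k=1}^r\|\delta_k\|_F^2 .\tag{3}$$

*Moreover, $\|M-S_r\|_2^2\le\sigma_{r+1}^2+2\mathcal E_r^2$.*

As the errors shrink, the weight $1+\rho_k$ tends to $1+\sigma_{r+1}/\sigma_k$. Theorem 5 shows that this is the exact worst-case weight for every dataset with $g_r>0$.

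**Remark 1.** Theorem 1 implies (2). Apply it with $Z_r$ replaced by $\bar Z_r$, and then use the triangle inequality. For noiseless labels this gives

$$\|Y-S_r\|_F\le\Big(\sum_{k>r}\sigma_k^2+2\mathcal E_{r-1}^2\Big)^{1/2}+\epsilon_r\le\sum_{k>r}\sigma_k+\sqrt2\sum_{k<r}\epsilon_k+\epsilon_r .$$

In (2), the weight of the $k$th error is at least $8^{r-k}$.

**Remark 2.** The last bound in (3) is symmetric in the errors. Suppose $t_k$ iterations give $\epsilon_k\le c_k\varrho^{t_k}$ with $\varrho<1$. For a fixed, large total budget, the resulting bound on $\mathcal E_r^2$ is minimized by equalizing its terms. Up to rounding, this gives $t_k=\text{const}+\log c_k/\log(1/\varrho)$. The bound therefore favors early components only to the extent that they start with larger errors.

## 4 Generalization of sequential rank-1 updates

**Generalization under noiseless labels.** We next compare a run with the exact procedure. Some gap is needed here, since otherwise $S_k^\star$ is not unique. The result holds for all labels and is proved in Appendix B.

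**Theorem 2.** *For every run of (1) and every $k\le r$ with $g_k>0$,*

$$\|S_k-S_k^\star\|_F\le\min\Big\{\mathcal E_k+\frac{9\,\mathcal E_k^2}{g_k},\ \sqrt{\frac{2\sigma_k}{g_k}}\;\mathcal E_k\Big\}.\tag{4}$$

*If also $g_{k-1}>0$, where $g_0=\infty$, then*

$$\|Z_k-Z_k^\star\|_F\le\epsilon_k+\mathcal E_{k-1}+\frac{18\,\mathcal E_{k-1}^2}{\min\{g_{k-1},g_k\}} .\tag{5}$$

Only the gaps adjacent to index $k$ appear. The constants do not depend on $k$ or on $\sigma_1/\sigma_k$, and there is no smallness condition.

When $X$ has full row rank, dividing (4) and (5) by $\sigma_{\min}(X)$ bounds the errors of the weights themselves. If in addition $Y=W^\star X$ and $r\ge\operatorname{rank}W^\star$, Theorem 1 gives a bound with no gap at all:

$$\Big\|W^\star-\sum_{k\le r}b_ka_k^\top\Big\|_F\le\sqrt2\,\frac{\sigma_{\max}(X)}{\sigma_{\min}(X)}\Big(\sum_{k\le r}\|\delta_k\|_F^2\Big)^{1/2}.$$

**Generalization under noisy labels.** The next result is proved in Appendix B.4.

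**Theorem 3.** *Let $X$ be fixed with rank $d$. Let $Y=W^\star X+\Xi$, where $\Xi$ has independent $\mathcal N(0,\nu^2)$ entries. With probability at least $1-p$, simultaneously for all $r$ and all runs,*

$$\Big\|W^\star-\sum_{k\le r}b_ka_k^\top\Big\|_F\le\frac{\big(\sum_{i>r}\sigma_i(W^\star X)^2\big)^{1/2}+\sqrt2\,\mathcal E_r+2\nu\sqrt{2r}\,\big(\sqrt m+\sqrt d+\sqrt{2\log(1/p)}\big)}{\sigma_{\min}(X)} .$$

When $\sigma_{\min}(X)\asymp\sqrt n$, the noise term is of order $\nu\sqrt{r(m+d)/n}$, the rate of the exact estimator [8]. The noise terms in [1, Theorem 3] and in [3] are then of order at least $\nu r$, and they require the noise to be small relative to the gaps. Since Theorem 3 is uniform in $r$, it also covers data-dependent stopping.

**Recovery without gaps.** If singular values cluster, one can still ask that the learned directions avoid the part of the spectrum well below $\sigma_k$. We consider this question for steps of the form $Z_j=M_jh_jh_j^\top$ with orthonormal $h_j$. Put

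$$A=M^\top M,\qquad R_j=I-\sum_{i\le j}h_ih_i^\top,\qquad A_j=R_{j-1}AR_{j-1}.$$

Then $M_j^\top M_j=A_j$, so (1) becomes the black-box PCA deflation of [4, 5]. Following [5], call $h_j$ *$(\omega,\gamma)$-accurate* if its projection onto the eigenspaces of $A_j$ with eigenvalue below $(1-\gamma)\|A_j\|_2$ has squared norm at most $\omega$.

**Theorem 4.** *Let $A\succeq0$ be any matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and $\lambda_k>0$, and put $\kappa=\lambda_1/\lambda_k$. For $\Gamma\in(0,1)$, let $\Pi_<$ project onto the eigenspaces of $A$ with eigenvalue below $(1-\Gamma)\lambda_k$. If $h_1,\dots,h_k$ are orthonormal and $(\omega,\gamma)$-accurate, with $\omega\le1/2$ and $\gamma\le\Gamma/4$, then*

$$\Big(\sum_{j\le k}\|\Pi_<h_j\|^2\Big)^{1/2}\le\sqrt{2k\omega}\,\Big(1+\frac{9\gamma\sqrt k+5\kappa\sqrt{k\omega}}{\Gamma}\Big).\tag{6}$$

*In particular, if $\Delta\in(0,1)$ and $\Delta\kappa^2\le\Gamma^2$, then $\sum_j\|\Pi_<h_j\|^2\le\Delta$ holds for*

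$$\omega=\frac{\Delta}{25k},\qquad \gamma=\frac{\Gamma}{9\sqrt k}.$$

The proof is in Appendix C. Under the same condition $\Delta\kappa^2\le\Gamma^2$, Theorem 2 of [5] requires $\omega=\Delta/k^{\Theta(\log k)}$ and $\gamma=\Gamma/\Theta(k^3)$. Its authors show that the condition cannot be dropped, and they conjecture that a polynomial overhead in $k$ suffices. Theorem 4 confirms this.

Our $\omega$ is optimal up to a constant, by an example from [5]. For $A=\operatorname{diag}(I_k,0_k)$, the vectors $h_j=\sqrt{1-\omega}\,e_j+\sqrt\omega\,e_{k+j}$ are $(\omega,\gamma)$-accurate and satisfy $\sum_j\|\Pi_<h_j\|^2=k\omega$.

## 5 Worst-case instances

The constructions for the next theorem are in Appendix D.

**Theorem 5.**

*(a) For all $X,Y$ and all $\epsilon_1,\dots,\epsilon_r\ge0$ with $2\mathcal E_r^2<\sigma_r^2-\sigma_{r+1}^2$, some run with these errors has*

$$\|Y-S_r\|_F^2-\mathrm{OPT}_r\ge\sum_{k\le r}\Big(1+\frac{\sigma_{r+1}}{\sigma_k}\Big)\epsilon_k^2 .$$

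*(b) For all $X,Y$, all $k\ge2$ with $g_k>0$, and all $\epsilon_1,\dots,\epsilon_k\ge0$ with $\mathcal E_{k-1}^2<\sigma_{k-1}^2-\sigma_k^2$, some run with these errors has $\|Z_k-Z_k^\star\|_F=\epsilon_k+\mathcal E_{k-1}$.*

*(c) For all $\sigma\ge g>0$ and $\mathcal E>0$, there are data, an index $k$ and a run with $\sigma_k=\sigma$, $g_k=g$, $\mathcal E_k=\mathcal E$ and*

$$\|S_k-S_k^\star\|_F\ge\max\Big\{\mathcal E,\ \frac17\min\Big\{\frac{\mathcal E^2}{g},\sqrt{\frac\sigma g}\,\mathcal E\Big\}\Big\}.$$

In (a), take $\sigma_1=\dots=\sigma_r=s$ and $\sigma_{r+1}^2=s^2-3\mathcal E_r^2$, and let $s\to\infty$. This shows that the constant 2 in (3) is optimal. Part (b) shows that the first-order term of (5) is exact. By (c) and (4), the worst-case recovery error for given $\sigma,g,\mathcal E$ is

$$\Theta\Big(\mathcal E+\min\big\{\mathcal E^2/g,\ \mathcal E\sqrt{\sigma/g}\big\}\Big).$$

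## 6 Limitations

Our proofs use the squared loss and the linear model, so they do not cover low-rank adaptation of non-linear networks. The lower bounds choose the errors adversarially, and a particular subroutine may do better. Theorem 4 concerns projection steps only. We report no experiments.

## 7 Conclusion

In sequential rank-1 regression, numerical errors add in quadrature. The training error is insensitive to gaps, and the components feel them only at second order. Two directions remain:

- *Lossless reductions.* Does Theorem 4 hold with $\gamma=\Theta(\Gamma)$ and $\omega=\Theta(\Delta/k)$?
- *Other losses.* Which objectives admit an analogue of Theorem 1?

## References

[1] M. A. Vandchali, F. Liao, A. Kyrillidis. One rank at a time: Cascading error dynamics in sequential learning. arXiv:2505.22602, 2025.

[2] F. Liao, J. L. Kim, C. Barnum, A. Kyrillidis. On the error-propagation of inexact Hotelling's deflation for principal component analysis. ICML 2024. arXiv:2310.04283.

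[3] B. Su, F. Liao, A. Kyrillidis. AdaPaD: Adaptive parallel deflation for PEFT with self-correcting rank discovery. arXiv:2605.10741, 2026.

[4] Z. Allen-Zhu, Y. Li. LazySVD: Even faster SVD decomposition yet without agonizing pain. NeurIPS 2016.

[5] A. Jambulapati, S. Kumar, J. Li, S. Pandey, A. Pensia, K. Tian. Black-box $k$-to-1-PCA reductions: Theory and applications. COLT 2024. arXiv:2403.03905.

[6] C.-P. Lin, D. Lu, Z. Bai. Backward stability of explicit external deflation for the symmetric eigenvalue problem. arXiv:2105.01298, 2021.

[7] D. R. Luke. Prox-regularity of rank constraint sets and implications for algorithms. arXiv:1112.0526, 2011.

[8] F. Bunea, Y. She, M. H. Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. Annals of Statistics, 2011. arXiv:1004.2995.

[9] G. W. Stewart, J.-G. Sun. *Matrix Perturbation Theory*. Academic Press, 1990.

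[10] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

## Appendix A: Proof of Theorem 1

The proof tracks the best loss still attainable after each step. The standard facts (F1)–(F4) are listed in Appendix E.

**Lemma 1.** *(i) If $\operatorname{rank}H=q\ge1$, $T\perp H$ and $\operatorname{rank}B\le q$, then*

$$2|\langle T,B-H\rangle|\le\frac{\|T\|_2}{\sigma_q(H)}\|B-H\|_F^2 .$$

*(ii) Let $\sigma_q(A)>0$, $H=[A]_q$ and $\rho=\sigma_{q+1}(A)/\sigma_q(A)$. If $\operatorname{rank}B\le q$, then*

$$(1-\rho)\|B-H\|_F^2\le\|A-B\|_F^2-\|A-H\|_F^2\le(1+\rho)\|B-H\|_F^2 .$$

*(iii) If $(A',H',\rho')$ is a second such triple, then $(2-\rho-\rho')\|H-H'\|_F\le2\|A-A'\|_F$.*

*Proof.* For (i), assume $T\ne0$ and put $c=\sigma_q(H)/\|T\|_2$. Then $H$ is a truncated SVD of both matrices $H\pm cT$. By (F1), $\|H\pm cT-B\|_F^2\ge\|cT\|_F^2$, and expanding the square gives (i).

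The middle expression in (ii) equals $\|B-H\|_F^2-2\langle A-H,B-H\rangle$, so (ii) follows from (i).

For (iii), add the lower bound in (ii) for $A$ with $B=H'$ to the one for $A'$ with $B=H$. The result is $(2-\rho-\rho')\|H-H'\|_F^2\le2\langle A-A',H-H'\rangle$. Now apply Cauchy–Schwarz. ∎

**Lemma 2.** *For $k\ge0$ and $i\ge1$ we have $\sigma_i(M_{k+1})\ge\sigma_{k+i}$, and*

$$\sum_{i\ge1}\big(\sigma_i(M_{k+1})^2-\sigma_{k+i}^2\big)\le2\mathcal E_k^2 .$$

*In particular, $\sigma_i(M_{k+1})^2\le\sigma_{k+i}^2+2\mathcal E_k^2$.*

*Proof.* Since $Z_j$ has rank at most one, (F2) gives $\sigma_i(M_{j+1})\ge\sigma_{i+1}(M_j)$. The first claim follows by induction.

Lemma 1(ii) with $q=1$ gives $\eta_j\le2\epsilon_j^2$. If $M_j=0$, then $\eta_j=\epsilon_j^2$ directly. Therefore

$$\|M_{j+1}\|_F^2=\|M_j\|_F^2-\sigma_1(M_j)^2+\eta_j\le\|M_j\|_F^2-\sigma_j^2+2\epsilon_j^2 .$$

Summing over $j\le k$ proves the second claim. The last claim holds because every summand is nonnegative. ∎

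*Proof of Theorem 1.* The spectral bound is Lemma 2 with $k=r$ and $i=1$. For (3), define

$$\Phi_k=\sum_{i>r-k}\sigma_i(M_{k+1})^2\qquad(0\le k\le r).$$

The left side of (3) equals $\Phi_r-\Phi_0$. We bound each increment in two ways.

First, the numbers $\sigma_i(M_{k+1})^2-\sigma_{i+1}(M_k)^2$, for $i\ge1$, are nonnegative and sum to $\eta_k$. Those with $i>r-k$ sum to $\Phi_k-\Phi_{k-1}$. Hence $\Phi_k-\Phi_{k-1}\le\eta_k$.

Second, split an SVD of $M_k$ as $\bar Z_k+H+T$, where $H$ contains the $r-k$ terms after the first. Then $\|T\|_F^2=\Phi_{k-1}$. If $M_k\neq0$, use (F1) and then apply Lemma 1(ii) to $\bar Z_k+T$ with $q=1$:

$$\Phi_k\le\|M_{k+1}-H\|_F^2=\|\bar Z_k+T-Z_k\|_F^2\le\Phi_{k-1}+\Big(1+\frac{\sigma_{r-k+2}(M_k)}{\sigma_1(M_k)}\Big)\epsilon_k^2 .$$

By Lemma 2, the ratio is at most $\rho_k$. If $M_k=0$, the increment is at most $\eta_k=\epsilon_k^2$. Summing over $k$ completes the proof. ∎

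## Appendix B: Proofs of Theorems 2 and 3

**Proof overview.** Fix $k$ and write $\sigma=\sigma_k$, $g=g_k$ and $\mathcal E=\mathcal E_k$. Note that $g\le\sigma$. Put

$$J_j=[M_j]_{k-j+1},\qquad J_{k+1}=0,\qquad F_j=S_j+J_{j+1}.$$

Thus $F_j$ is the output obtained if steps $j+1,\dots,k$ are exact. In particular, $F_0=S_k^\star$ and $F_k=S_k$. Lemma 3 shows that $F_j-F_{j-1}$ is a projection of the $j$th error, up to a second-order term. Lemma 4 shows that these projections are nearly orthogonal.

In B.1 and B.2 we assume

$$36\,\mathcal E^2\le\sigma g.\tag{7}$$

Then $\mathcal E\le\sigma/6$. Also $(\sigma-\frac34g)^2-(\sigma-g)^2\ge\sigma g/16\ge2\mathcal E^2$, so Lemma 2 gives

$$\sigma_{k-j+1}(M_j)\ge\sigma,\qquad\sigma_{k-j+2}(M_j)\le\sigma-\tfrac34g\qquad(1\le j\le k).\tag{8}$$

Split an SVD of $M_j$ as $\bar Z_j+H_j+T_j$, where $\bar Z_j=\sigma_1(M_j)u_jv_j^\top$ and $J_j=\bar Z_j+H_j$. Let $P_j$ and $Q_j$ project onto the column and row spaces of $H_j$. The corresponding projectors for $J_j$ are

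$$\Pi_j=P_j+u_ju_j^\top,\qquad\Theta_j=Q_j+v_jv_j^\top,\qquad \Pi_{k+1}=0,\quad\Theta_{k+1}=0.$$

Writing $P^\perp=I-P$, define

$$\mathcal K_j(K)=P_j^\perp KQ_j^\perp-\Pi_j^\perp K\Theta_j^\perp .$$

This is a difference of nested orthogonal projections on matrix space, so it is itself an orthogonal projection. Finally, let $E_j=Z_j-\bar Z_j$ and $L_j=\mathcal K_j(E_j)$.

### B.1 The effect of one step

**Lemma 3.** *Assume (7). For $1\le j\le k$,*

$$\|F_j-F_{j-1}-L_j\|_F\le\tfrac{13}4\,\epsilon_j^2/g .\tag{9}$$

*Moreover, with $\tau_j=\frac{13}4\epsilon_j^2/(\sigma g)$, there are vectors $w_j,z_j$ with $\|w_j\|^2+\|z_j\|^2\le\epsilon_j^2/\sigma^2$ such that*

$$\Pi_{j+1}-P_j\preceq-u_jw_j^\top-w_ju_j^\top+\tau_jI,\qquad\Theta_{j+1}-Q_j\preceq-v_jz_j^\top-z_jv_j^\top+\tau_jI.\tag{10}$$

*Proof.* We drop the subscript $j$ and put $q=k-j$.

*Step 1: decomposing the error.* Let $x=QE^\top u$, $y=PEv$, $\alpha=u^\top Ev$ and $N=(I-uu^\top)E(I-vv^\top)$. Expanding the definition of $L$ gives

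$$L=\alpha uv^\top+uu^\top E\,\Theta^\perp+\Pi^\perp Evv^\top,\qquad E=L+ux^\top+yv^\top+N .$$

The four terms of $E$ are orthogonal in the Frobenius inner product. With $a^2=\|x\|^2+\|y\|^2$ and $\ell=\|L\|_F$, we therefore have $a^2+\ell^2\le\epsilon^2$.

Apply Lemma 1(i) with $(H,T,B)$ replaced by $(\bar Z,N,Z)$. This gives $2\|N\|_F^2\le\|N\|_2\,\epsilon^2/\sigma$, so

$$\|N\|_F\le\epsilon^2/(2\sigma).$$

If $q=0$, then $F_j-F_{j-1}=E=L+N$, and the lemma holds with $w=z=0$. Assume from now on that $q\ge1$.

*Step 2: an approximate splitting of the next residual.* Put $w=(H^+)^\top x$ and $z=H^+y$. Then

$$w^\top H=x^\top,\qquad Hz=y,\qquad u^\top w=0,\qquad v^\top z=0.$$

By (8), $\|w\|\le\|x\|/\sigma$ and $\|z\|\le\|y\|/\sigma$. Define

$$\begin{aligned}\hat H&=(I-uw^\top)H(I-zv^\top)=H-ux^\top-yv^\top+(w^\top y)uv^\top,\\ \hat T&=(I+wu^\top)(T-L)(I+vz^\top)=T-L-wu^\top L-Lvz^\top-\alpha wz^\top .\end{aligned}$$

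We have $H\perp(T-L)$, as well as $(I-wu^\top)(I+wu^\top)=I$ and $(I-zv^\top)(I+zv^\top)=I$. Hence $\hat H\perp\hat T$. Since $P\hat HQ=H$, the matrix $\hat H$ has rank $q$ and $\sigma_q(\hat H)\ge\sigma$.

Because $M_{j+1}=H+T-E$, the defect of this splitting is

$$G:=M_{j+1}-\hat H-\hat T=-N-(w^\top y)uv^\top+wu^\top L+Lvz^\top+\alpha wz^\top .$$

Using $\sqrt2a\ell\le a^2/2+\ell^2$, $\epsilon\le\sigma/6$ and (7), we obtain

$$\|G\|_F\le\frac1\sigma\Big(\frac{\epsilon^2}2+\frac{a^2}2+\sqrt2a\ell+\frac{\epsilon^3}{2\sigma}\Big)\le\frac{1.6\,\epsilon^2}\sigma\le0.05\,g .$$

*Step 3: proof of (9).* By (8) and (F2), $\sigma_{q+1}(\hat H+\hat T)\le\sigma-0.7g$. Since $\hat H\perp\hat T$, this singular value is at least $\min\{\sigma,\|\hat T\|_2\}$. Thus $\|\hat T\|_2\le\sigma-0.7g$, and $\hat H=[\hat H+\hat T]_q$.

Lemma 1(iii), applied to $M_{j+1}$ and $\hat H+\hat T$, now gives

$$\|J_{j+1}-\hat H\|_F\le\frac{2\sigma}{(0.75+0.7)g}\,\|G\|_F\le\frac{9\epsilon^2}{4g}.\tag{11}$$

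On the other hand,

$$F_j-F_{j-1}=E+J_{j+1}-H=L+N+(w^\top y)uv^\top+(J_{j+1}-\hat H).$$

The two middle terms each have norm at most $\epsilon^2/(2\sigma)\le\epsilon^2/(2g)$. This proves (9).

*Step 4: proof of (10).* Let $\hat P$ project onto the column space of $\hat H$, which is the range of $B=P-uw^\top$. We have $B^\top B=P+ww^\top$ and $Pw=w$, so all nonzero singular values of $B$ are at least 1. Hence

$$\hat P\preceq BB^\top=P-uw^\top-wu^\top+\|w\|^2uu^\top .$$

Both $\hat P$ and $\Pi_{j+1}$ have rank $q$. By (F3), (8) and (11),

$$\|\Pi_{j+1}-\hat P\|_2=\|\hat P^\perp(J_{j+1}-\hat H)J_{j+1}^+\|_2\le\frac{9\epsilon^2}{4\sigma g}.$$

Together with $\|w\|^2\le\epsilon^2/(\sigma g)$, this proves the first inequality in (10). The second follows by transposition. ∎

### B.2 Near-orthogonality of the steps

**Lemma 4.** *Assume (7). If each $D_j$ lies in the range of $\mathcal K_j$ and $\|D_j\|_F\le\epsilon_j$, then*

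$$\Big\|\sum_{j\le k}D_j\Big\|_F\le\mathcal E+\frac{5\mathcal E^2}{2g}.$$

*Proof.* Let $U$, $V$ and $W$ have columns $u_j$, $v_j$ and $w_j$, and put $\tau=\sum_j\tau_j$. By (7), $\|W\|_2\le1/6$ and $\tau\le13/144$. Summing (10), with $P_j=\Pi_j-u_ju_j^\top$, gives

$$UU^\top\preceq\Pi_1-UW^\top-WU^\top+\tau I .$$

Thus $\|U\|_2^2\le1+\|U\|_2/3+13/144$, which forces $\|U\|_2\le5/4$. Likewise $\|V\|_2\le5/4$.

Fix $K$ with $\|K\|_F=1$, and let $n_j=\|\Pi_j^\perp K\Theta_j^\perp\|_F^2\in[0,1]$. For any matrix $C$,

$$\|P_j^\perp C\|_F^2-\|\Pi_{j+1}^\perp C\|_F^2=\operatorname{tr}\big(C^\top(\Pi_{j+1}-P_j)C\big).$$

Apply this with $C=KQ_j^\perp$, and apply its right-hand analogue with $C=\Pi_{j+1}^\perp K$. By (10),

$$\|\mathcal K_j(K)\|_F^2=\|P_j^\perp KQ_j^\perp\|_F^2-n_j\le n_{j+1}-n_j+2\|K^\top u_j\|\|w_j\|+2\|Kv_j\|\|z_j\|+2\tau_j .$$

We sum over $j$ and use Cauchy–Schwarz, noting that $\|K^\top U\|_F$ and $\|KV\|_F$ are at most $5/4$:

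$$\sum_j\|\mathcal K_j(K)\|_F^2\le1+\frac{5\sqrt2}{2}\,\frac{\mathcal E}\sigma+\frac{13}2\,\frac{\mathcal E^2}{\sigma g}\le1+\frac{5\mathcal E}g .$$

The last step uses $g\le\sigma$ and $\mathcal E\le\sigma/6$. Therefore

$$\Big\langle K,\sum_jD_j\Big\rangle=\sum_j\langle\mathcal K_j(K),D_j\rangle\le\mathcal E\sqrt{1+5\mathcal E/g}\le\mathcal E+\frac{5\mathcal E^2}{2g}.$$

Maximizing over $K$ finishes the proof. ∎

### B.3 Proof of Theorem 2

*Partial sums.* Lemma 1(ii) and Theorem 1 at rank $k$ give $(g/\sigma)\|S_k-S_k^\star\|_F^2\le2\mathcal E^2$. This is the second bound in (4). If (7) fails, it implies

$$\|S_k-S_k^\star\|_F\le\frac{\sqrt{2\sigma g}\;\mathcal E}{g}\le\frac{6\sqrt2\,\mathcal E^2}g\le\frac{9\mathcal E^2}g .\tag{12}$$

If (7) holds, sum (9) over $j$ and apply Lemma 4 with $D_j=L_j$. This gives $\|S_k-S_k^\star\|_F\le\mathcal E+(\frac52+\frac{13}4)\mathcal E^2/g$. So (4) holds in both cases.

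*Components.* The case $k=1$ is immediate. For $k\ge2$, put $\bar g=\min\{g_{k-1},g_k\}$. Replacing $Z_k$ by $\bar Z_k$ changes the left side of (5) by at most $\epsilon_k$. We may therefore assume that $\epsilon_k=0$, so that $\mathcal E_k=\mathcal E_{k-1}=\mathcal E$. We have

$$Z_k-Z_k^\star=(S_k-S_k^\star)-(S_{k-1}-S_{k-1}^\star).$$

If (7) fails at index $k$ or at index $k-1$, bound the corresponding term by (12) and the other by (4). The total is at most $\mathcal E+18\mathcal E^2/\bar g$.

Otherwise, apply Lemma 3 at both indices, using the same SVDs. Mark the objects for index $k-1$ by primes. Since $L_k=0$,

$$\|Z_k-Z_k^\star\|_F\le\Big\|\sum_{j<k}(L_j'-L_j)\Big\|_F+\frac{13\,\mathcal E^2}{2\bar g}.$$

By Step 1 of Lemma 3,

$$L_j'-L_j=u_ju_j^\top E_j(\Theta_j-\Theta_j')+(\Pi_j-\Pi_j')E_jv_jv_j^\top .$$

Here $\Theta_j-\Theta_j'$ and $\Pi_j-\Pi_j'$ are projectors orthogonal to $\Theta_j'$ and $\Pi_j'$, respectively. Hence $L_j'-L_j$ lies in the range of $\mathcal K_j'$ and has norm at most $\epsilon_j$. Lemma 4 at index $k-1$ then gives $\|Z_k-Z_k^\star\|_F\le\mathcal E+9\mathcal E^2/\bar g$. ∎

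### B.4 Proof of Theorem 3

Put $A=W^\star X$ and $B=[A]_r$, so that $M=A+\Xi P_X$. Theorem 1 and (F1) give

$$\|M-S_r\|_F^2\le\|M-B\|_F^2+2\mathcal E_r^2.$$

Let $D=\|S_r-A\|_F$, $b=\|B-A\|_F$ and $s=\sqrt{2r}\,\|\Xi P_X\|_2$. Expanding the squares and using $\operatorname{rank}(S_r-B)\le2r$, we get

$$D^2\le b^2+2\langle\Xi P_X,S_r-B\rangle+2\mathcal E_r^2\le b^2+2s(D+b)+2\mathcal E_r^2 .$$

Thus $(D-s)^2\le(b+s)^2+2\mathcal E_r^2$, and so $D\le b+2s+\sqrt2\,\mathcal E_r$.

The nonzero singular values of $\Xi P_X/\nu$ are those of an $m\times d$ standard Gaussian matrix. By (F4), $\|\Xi P_X\|_2\le\nu(\sqrt m+\sqrt d+\sqrt{2\log(1/p)})$ with probability at least $1-p$. This event depends on neither $r$ nor the run. Dividing by $\sigma_{\min}(X)$ completes the proof. ∎

## Appendix C: Proof of Theorem 4

Without a gap, we replace the projector onto the leading eigenspace by a Lipschitz function of the matrix. Let $f$ equal 0 up to $(1-\Gamma)\lambda_k$, equal 1 from $(1-\Gamma/2)\lambda_k$ on, and be linear in between. Define

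$$G_j=f(A_{j+1})-R_jf(A_j)R_j .$$

Since $f(0)=0$, we have $f(A_j)=R_{j-1}f(A_j)R_{j-1}$ and $G_j=R_jG_jR_j$. By the Courant–Fischer theorem, $\mu_j:=\|A_j\|_2$ lies in $[\lambda_k,\lambda_1]$ for $j\le k$. Hence $f=1$ on the *window* $[(1-\gamma)\mu_j,\mu_j]$.

**Lemma 5.** *For $j\le k$, $\ \|G_j\|_F\le\sqrt\omega\,(9\gamma+5\kappa\sqrt\omega)/\Gamma$.*

*Proof.* Write $B=A_j$, $\mu=\mu_j$, $h=h_j$ and $R=I-hh^\top$. Then $G_j=f(RBR)-Rf(B)R$ and $G_jh=0$. Split $h=h_++h_-$, where $h_+$ is the projection onto the eigenspaces of $B$ in the window. By assumption, $\|h_-\|^2\le\omega$.

Let $w$ range over an orthonormal eigenbasis of $RBR$ on $h^\perp$, so that $\|G_j\|_F^2=\sum_w\|G_jw\|^2$. If $w$ has eigenvalue $t\in[0,\mu]$, then

$$(B-tI)w=\beta_wh,\qquad\text{where }\beta_w=h^\top Bw.\tag{13}$$

Define $\phi_t(x)=(f(x)-f(t))/(x-t)$ for $x\ne t$, and $\phi_t(t)=0$. Then $0\le\phi_t\le2/(\Gamma\lambda_k)$, and (13) gives

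$$G_jw=-R\big(f(B)-f(t)I\big)w=-\beta_wR\,\phi_t(B)h .$$

*Case 1: $t\ge(1-\Gamma/2)\mu$.* Here $f(t)=1$, so $\phi_t$ vanishes on the window. The steepest chord of $f$ ending at $t$ starts at $(1-\Gamma)\lambda_k$, so

$$\phi_t\le\frac1{t-(1-\Gamma)\lambda_k}\le\frac2{\Gamma\mu}.$$

Hence $\|\phi_t(B)h\|^2\le4\omega/(\Gamma\mu)^2$. Also,

$$\sum_w\beta_w^2=\|R(B-\mu I)h\|^2\le\mu^2(\gamma^2+\omega).$$

These vectors $w$ therefore contribute at most $4\omega(\gamma^2+\omega)/\Gamma^2$ to $\|G_j\|_F^2$.

*Case 2: $t<(1-\Gamma/2)\mu$.* For $x$ in the window, $\Gamma\mu/4\le x-t\le\mu-t$. So $B-tI$ is positive definite on the window eigenspaces. Project (13) onto them and use $h^\top w=0$:

$$|h_-^\top w|=|h_+^\top w|=|\beta_w|\;h_+^\top(B-tI)^{-1}h_+\ge\frac{|\beta_w|(1-\omega)}{\mu-t}.$$

The inverse here is taken on those eigenspaces. Thus $|\beta_w|\le2(\mu-t)|h_-^\top w|$.

Put $\psi(x)=(\mu-t)(\phi_t(x)-\phi_t(\mu))$. Since $Rh=0$, we obtain

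$$\|G_jw\|\le2|h_-^\top w|\,\|\psi(B)h\|.$$

Everywhere, $|\psi|\le2\kappa/\Gamma$. On the window,

$$|\psi(x)|=(1-f(t))\,\frac{\mu-x}{x-t}\le\frac{4\gamma}\Gamma .$$

Hence $\|\psi(B)h\|^2\le(16\gamma^2+4\kappa^2\omega)/\Gamma^2$. As $\sum_w(h_-^\top w)^2\le\omega$, these vectors contribute at most $4\omega(16\gamma^2+4\kappa^2\omega)/\Gamma^2$.

Adding the two cases gives $\|G_j\|_F^2\le\omega(68\gamma^2+20\kappa^2\omega)/\Gamma^2$, which implies the claim. ∎

*Proof of Theorem 4.* By induction on $j$,

$$f(A_j)=R_{j-1}\Big(f(A)+\sum_{i<j}G_i\Big)R_{j-1}.$$

Put $K=I-f(A)$ and $G=\sum_{i\le k}G_i$. Since $G_ih_j=0$ for $i\ge j$,

$$R_{j-1}Kh_j=(I-f(A_j))h_j+R_{j-1}Gh_j .$$

The first term has squared norm at most $\omega$. The $h_j$ are orthonormal, so

$$\Big(\sum_j\|R_{j-1}Kh_j\|^2\Big)^{1/2}\le\sqrt{k\omega}+\|G\|_F .$$

Because $K$ is symmetric, $\sum_{j>i}(h_i^\top Kh_j)^2\le\|R_{i-1}Kh_i\|^2$ for each $i$. Using also $\Pi_<K=\Pi_<$, we get

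$$\sum_j\|\Pi_<h_j\|^2\le\sum_j\|Kh_j\|^2=\sum_j\|R_{j-1}Kh_j\|^2+\sum_{i<j}(h_i^\top Kh_j)^2\le2\sum_j\|R_{j-1}Kh_j\|^2 .$$

Bounding $\|G\|_F\le\sum_i\|G_i\|_F$ by Lemma 5 proves (6).

For the stated choices of $\omega$ and $\gamma$, the bracket in (6) is at most $2+\kappa\sqrt\Delta/\Gamma\le3$. The squared bound is then at most $18\Delta/25$. ∎

## Appendix D: Proof of Theorem 5

Any matrix of rank at most one whose rows lie in the row space of $X$ is an admissible $Z_k$. All the choices below have this form.

**(a)** We maintain

$$M_k=\sum_{i=k}^rZ_i^\star+T_k,\qquad T_k\perp Z_i^\star\quad(k\le i\le r),$$

starting from $T_1=M-[M]_r$. Let $t_k=\|T_k\|_2$. Then $\sigma_{r-k+2}(M_k)\ge\min\{\sigma_r,t_k\}$, while Lemma 2 places this singular value in $[\sigma_{r+1},\sigma_r)$. It follows that $t_k<\sigma_r$, and hence $t_k=\sigma_{r-k+2}(M_k)\ge\sigma_{r+1}$. In particular, we may take $\bar Z_k=Z_k^\star$.

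If $t_k=0$, choose $Z_k=(1+\epsilon_k/\sigma_k)Z_k^\star$. Otherwise, let $(u',v')$ be a top singular pair of $T_k$ and choose

$$Z_k=\sigma_k(\cos\theta\,u_k^\star+\sin\theta\,u')(\cos\theta\,v_k^\star-\sin\theta\,v')^\top,\qquad 2\sigma_k^2\sin^2\theta=\epsilon_k^2 .$$

In both cases, $E=Z_k-Z_k^\star$ satisfies $\|E\|_F=\epsilon_k$ and $-2\langle T_k,E\rangle=t_k\epsilon_k^2/\sigma_k$. The matrix $T_{k+1}=T_k-E$ preserves the invariant, and

$$\|T_{k+1}\|_F^2=\|T_k\|_F^2+(1+t_k/\sigma_k)\,\epsilon_k^2.$$

Summing over $k$ and using $t_k\ge\sigma_{r+1}$ proves (a).

**(b)** For $j<k$, choose $Z_j=u_j^\star(\sigma_jv_j^\star+\epsilon_jv_k^\star)^\top$. Put $p_j=\sum_{i<j}\epsilon_iu_i^\star$. For $j\le k$,

$$M_j=\sum_{i\ge j,\ i\ne k}Z_i^\star+(\sigma_ku_k^\star-p_j)v_k^{\star\top}.$$

Up to ordering, this is an SVD. Its last term has singular value $(\sigma_k^2+\mathcal E_{j-1}^2)^{1/2}\in[\sigma_k,\sigma_{k-1})$. We may therefore take $\bar Z_j=Z_j^\star$ for $j<k$, and $\bar Z_k=Z_k^\star-p_kv_k^{\star\top}$.

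Choose $Z_k=\bar Z_k-\epsilon_k\hat p\,v_k^{\star\top}$, where $\hat p=p_k/\|p_k\|$, or any unit vector if $p_k=0$. Since $\|p_k\|=\mathcal E_{k-1}$, part (b) follows.

**(c)** Put $N=\lceil\mathcal E^2/(\sigma g)\rceil$, $\epsilon^2=\mathcal E^2/N\le\sigma g$ and $k=2N$. Let $X=I$, and let $Y$ be the direct sum of $N$ copies of $\operatorname{diag}(2\sigma,\sigma,\sigma-g)$. Then $\sigma_k=\sigma$ and $g_k=g$. A run that is exact except for a rescaling of its last component attains error $\mathcal E$.

For the other term, let each of the first $N$ steps remove $e_1(2\sigma e_1+\epsilon x)^\top$ from a different block, where $x=(e_2+e_3)/\sqrt2$. A processed block has spectral norm at most $\sqrt2\sigma<2\sigma$, so each of these steps has error $\epsilon$. The Gram matrix of a processed block is supported on $e_2,e_3$, where it equals

$$\begin{pmatrix}\sigma^2+\epsilon^2/2&\epsilon^2/2\\ \epsilon^2/2&(\sigma-g)^2+\epsilon^2/2\end{pmatrix}.$$

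Its eigenvalues are distinct, and its top eigenvector $(\cos\theta,\sin\theta)$ satisfies

$$\sin2\theta=\frac{\epsilon^2}{\sqrt{(2\sigma g-g^2)^2+\epsilon^4}}\ge\frac{\epsilon^2}{\sqrt5\,\sigma g}.$$

Let the next $N$ steps be exact. They remove the top term of each block. In every block, the $(2,3)$ entry of $S_k-S_k^\star$ is then $\sigma\sin\theta\cos\theta\ge\epsilon^2/(2\sqrt5g)$. Since $N\le\max\{1,2\mathcal E^2/(\sigma g)\}$,

$$\|S_k-S_k^\star\|_F\ge\frac{\mathcal E^2}{2\sqrt{5N}\,g}\ge\frac17\min\Big\{\frac{\mathcal E^2}g,\sqrt{\frac\sigma g}\,\mathcal E\Big\}.$$

The worse of the two runs proves (c). ∎

## Appendix E: Supporting theorems

For (F1)–(F3) see [9], and for (F4) see [10, Theorem II.13].

**(F1) Eckart–Young–Mirsky.** The minimizers of $\|A-B\|_F$ over $\operatorname{rank}B\le q$ are exactly the truncated SVDs $[A]_q$.

**(F2) Weyl.** $\sigma_{i+j-1}(A+B)\le\sigma_i(A)+\sigma_j(B)$. In particular, $|\sigma_i(A+B)-\sigma_i(A)|\le\|B\|_2$, and $\sigma_i(A-Z)\ge\sigma_{i+1}(A)$ whenever $\operatorname{rank}Z\le1$.

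**(F3) Projectors.** Orthogonal projectors $P,P'$ of equal rank satisfy $\|P-P'\|_2=\|(I-P)P'\|_2$.

**(F4) Gaussian matrices.** For $t\ge0$, an $m\times d$ matrix with independent $\mathcal N(0,1)$ entries has spectral norm at most $\sqrt m+\sqrt d+t$ with probability at least $1-e^{-t^2/2}$.
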